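# On the finite precision convergence of randomized conjugate gradient iterations for nonsymmetric saddle point matrices

Claude

*Autonomous unpublished manuscript*

**Summary** A saddle point matrix with negated second block row is symmetric with respect to a family of bilinear forms. Liesen and Parlett derived a conjugate gradient (CG) method for the case that one of these forms is definite, and left open both the indefinite case and the effect of rounding errors. We treat these two questions together, for every nonsingular matrix of this type, after randomizing three inputs of the method: a diagonal scaling close to the identity, the initial guess, and a tiny part of the first search direction. With high probability, and with logarithmically many digits of precision, the method then runs for polynomially many steps without breakdown. Up to a polynomial factor and a term at rounding level, its residuals obey the eigenvalue bound of full GMRES for the scaled matrix, with the eigenvalues replaced by tiny discs. We assume neither definiteness, nor a real spectrum, nor diagonalizability. The proof shows that random diagonal scaling makes the eigenvalues well conditioned and well separated, and it uses a symplectic structure of the CG recurrences.

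**Key words** saddle point problem – conjugate gradient method – indefinite inner product – rounding error analysis – randomization

*Mathematics Subject Classification:* 65F10, 65G50, 15B57, 60B20

## 1 Introduction

Symmetric saddle point systems are a standard outcome of constrained optimization and of mixed discretizations [4]. A change of sign in the second block equation turns such a system into $\mathcal Ax=b$, with

$$
\mathcal A=\begin{bmatrix}A&B^T\\-B&C\end{bmatrix}\in\mathbb R^{N\times N},\qquad A=A^T,\quad C=C^T. \tag{1.1}
$$

This matrix is symmetric with respect to $\mathcal J=I\oplus(-I)$, and also with respect to $\mathcal M(\gamma)=\mathcal J(\mathcal A-\gamma I)$ for every real $\gamma$. For $A>0$ and $C\ge0$, Liesen and Parlett [17] determined when $\mathcal M(\gamma)$ is positive definite. A suitable $\gamma$ exists, for example, if

$$
2\|B\|<\lambda_{\min}(A)-\lambda_{\max}(C). \tag{1.2}
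$$

In the definite case they obtained a CG method with one matrix-vector product per step and with the classical error bound in terms of eigenvalues. They closed by asking for an analysis of the indefinite case, in which $B$ or $C$ is too large or $\gamma$ is badly chosen, and for an analysis of numerical stability.

In the indefinite case the usual tools are lost. The matrix $\mathcal A$ may have nonreal eigenvalues and large Jordan blocks, the iterates minimize no norm, and the denominators in the recurrences can vanish. By the theorem of Faber and Manteuffel [11], no other inner product restores optimality with short recurrences in general.

We show that the recurrences nevertheless converge, and do so in finite precision, once their inputs are randomized. We replace $\mathcal A$ by $\mathcal A_D=D^{1/2}\mathcal AD^{1/2}$, where $D$ is random and diagonal with $\|D-I\|\le\sigma$. This gives an equivalent system of the same form. We also use a random initial guess, and add a random vector of small size $\eta$ to the first search direction. The iteration itself is unchanged.

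To describe the result, let $\|\mathcal A\|=\|b\|=1$, and let $\Theta\ge2$ bound $N$, $\|\mathcal A^{-1}\|$, $|\gamma|$, $1/\sigma$ and the number of steps. Suppose that the rounding level $\varepsilon$ satisfies $\Theta^c\varepsilon\le\eta\le\Theta^{-2c}$, where $c$ is an absolute constant. Theorem 3.2 says that, with probability at least $1-1/\Theta$, there is no breakdown, and the true residual norm in step $k$ is at most

$$
\Theta^c\Big(\min_{\substack{\deg\phi\le k\\ \phi(0)=1}}\ \max_{\operatorname{dist}(z,\Lambda(\mathcal A_D))\le\Theta^c\eta}|\phi(z)|+\varepsilon\Big).
$$

For $A>0$ and $C\geq 0$ we deduce an explicit rate. It is of CG type, with the condition number multiplied by $1+\|B\|/\lambda_{\min}(A)$. Thus the bound deteriorates gradually when (1.2) is violated.

Earlier work on CG for saddle point matrices seeks conditions or preconditioners that make the bilinear form definite; see [5,6,17] and, more recently, [14,18]. With an indefinite form, CG is the biconjugate gradient method with a special shadow vector [12]. Joubert [16] studied when exact breakdown of such methods is nongeneric. The rounding error analyses of Bai [1] and of Tong and Ye [22] involve quantities produced by the run itself, which are not bounded in advance. We know of no published a priori convergence bound in finite precision for an indefinite form. Our model is the theorem of Greenbaum [13] for symmetric positive definite matrices, in which rounding errors spread the eigenvalues into tiny intervals.

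Random perturbations are known to regularize eigenvalue problems, for dense noise [2,15] and for noise with a random sparsity pattern [20]. Diagonal noise fails for general matrices, as a Jordan block shows [10]. It succeeds here because of the $\mathcal J$-symmetry. Our argument follows eigenvalues along rank one pencils, a device that Colbrook [9] uses for deterministic regularization. The invariant in Section 4 is of the kind known from discrete integrable systems [19] and finite gap Jacobi operators [21], and polynomial growth of degrees is a known feature of integrable maps [3]. We verify directly everything that we need from these theories.

The plan is as follows. Section 2 studies the eigenvalues of $\mathcal A_D$. Section 3 states the method and the main theorems. Section 4 collects algebraic properties of the recurrences, and Section 5 uses them to prove convergence in exact arithmetic. Section 6 treats rounding errors and derives the explicit rate.

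*Notation.* Norms are Euclidean. For a real symmetric $G$ we write $[u,v]=v^TGu$, extended bilinearly to complex vectors. A matrix $M$ is *$G$-symmetric* if $GM$ is symmetric. Its spectrum is $\Lambda(M)$, and $\Lambda(M;\delta)$ is the set of points within distance $\delta$ of $\Lambda(M)$. For a simple eigenvalue $\lambda$, the norm of the spectral projector is $\kappa(\lambda)$. The set $\mathcal P_k$ consists of the polynomials $\phi$ of degree at most $k$ with $\phi(0)=1$.

## 2 Analysis of the scaled matrix $\mathcal A_D$

Let $\mathcal A$ be any nonsingular matrix of the form (1.1), and let $0<\sigma\le1$. Put

$$
\mathcal A_D=D^{1/2}\mathcal AD^{1/2},\qquad D=\operatorname{diag}(d_1,\dots,d_N),
$$

where the $d_i$ are independent and uniform in $[1,1+\sigma]$. This refines the block scaling in [17, (3.3)]. The matrix $\mathcal A_D$ is $\mathcal J$-symmetric and similar to $D\mathcal A$. Its eigenvalues satisfy $\|\mathcal A^{-1}\|^{-1}\le|\lambda|\le2\|\mathcal A\|$.

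**Lemma 2.1** *Almost surely all eigenvalues of $\mathcal A_D$ are simple.*

*Proof* The discriminant of $\det(D\mathcal A-zI)$ is a polynomial in the $d_i$. It therefore suffices to find one real diagonal $D$ for which the eigenvalues of $D\mathcal A$ are simple. Take $D=E\mathcal J$ with a positive diagonal matrix $E$. Then $D\mathcal A=EK$ with the symmetric matrix $K=\mathcal J\mathcal A$, so $D\mathcal A$ is diagonalizable.

Choose $E$ with the largest possible number of distinct eigenvalues. Near this $E$ the multiplicities are constant, and the distinct eigenvalues are continuous functions. Suppose that one of them, $\lambda(E)$, is multiple. For each $i$ it has an eigenvector $v$ with $v_i=0$. Then $(Kv)_i=0$, so the equation $EKv=\lambda v$ persists when $E_{ii}$ changes. Hence $\lambda(E)$ is locally constant, which contradicts $\lambda(tE)=t\lambda(E)\neq0$. □

**Theorem 2.2** *For every disc $\mathbb D\subset\mathbb C$ of radius $\varrho$,*

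$$
\mathbb E\sum_{\lambda\in\Lambda(\mathcal A_D)\cap\mathbb D}|\lambda|\,\kappa(\lambda)\le\frac{4\pi N^2\varrho}{\sigma}. \tag{2.1}
$$

*The probability that two eigenvalues of $\mathcal A_D$ are within distance $\delta$ of each other is at most $96\pi N^4\|\mathcal A^{-1}\|\delta/\sigma$.*

*Proof* Let $\lambda$ be a simple eigenvalue with eigenvector $v$. Its spectral projector is $vv^T\mathcal J/(v^T\mathcal Jv)$, and first order perturbation theory gives

$$
d_i\,\partial_i\lambda=\lambda\,\frac{\mathcal J_{ii}v_i^2}{v^T\mathcal Jv},\qquad \partial_i=\frac{\partial}{\partial d_i}.
$$

Consequently,

$$
|\lambda|\,\kappa(\lambda)=\sum_i d_i|\partial_i\lambda|\le2\sum_i|\partial_i\lambda|. \tag{2.2}
$$

Fix $i$, and condition on all $d_l$ with $l\ne i$. Almost surely the eigenvalues are then simple and analytic in $d_i$, apart from finitely many values of $d_i$. We have

$$
\det(D\mathcal A-zI)=f_0(z)+d_if_1(z),
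$$

where $\deg f_0=N>\deg f_1$ and $f_0(0)=0\ne f_1(0)$. Thus $\varphi=-f_0/f_1$ is not constant.

Every nonconstant eigenvalue branch satisfies $\varphi(\lambda)=d_i$. These branches therefore move along the curve $\operatorname{Im}(f_0\overline{f_1})=0$, and together they visit no point twice. The curve has degree at most $2N$. By Crofton's formula, its length inside a disc of radius $\varrho$ is at most $2\pi N\varrho$. Hence

$$
\mathbb E\sum_{\lambda\in\mathbb D}|\partial_i\lambda|\le2\pi N\varrho/\sigma, \tag{2.3}
$$

even if the center of $\mathbb D$ depends on the $d_l$ with $l\neq i$. With (2.2) this proves (2.1).

Call an eigenvalue $\lambda$ *close* if another eigenvalue $\lambda'$ satisfies $|\lambda-\lambda'|\le\delta$. Let $Z_i$ be the zero set of $f_1\cdot(f_0f_1'-f_0'f_1)$. It has at most $3N$ points and does not depend on $d_i$. We claim that every close eigenvalue is within $8N\delta$ of $Z_i$.

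Suppose not. The numerator and denominator of $\varphi'=(f_0f_1'-f_0'f_1)/f_1^2$ have at most $4N$ linear factors in total. On the disc $|z-\lambda|\le\delta$, the argument of each factor differs from its value at $\lambda$ by at most $\pi/(16N)$. Thus $\operatorname{Re}(\varphi'(z)/\varphi'(\lambda))>0$ on this disc, so $\varphi$ is injective there. This contradicts $\varphi(\lambda)=\varphi(\lambda')=d_i$.

Now apply (2.3) to the discs of radius $8N\delta$ around the points of $Z_i$, and sum over $i$. By (2.2), the sum of $|\lambda|\kappa(\lambda)$ over all close eigenvalues has expectation at most $96\pi N^4\delta/\sigma$. Each term is at least $\|\mathcal A^{-1}\|^{-1}$, which gives the second assertion. □

## 3 A randomized conjugate gradient method

Let $G$ and $M$ be real and nonsingular, with $G$ symmetric and $M$ being $G$-symmetric. We consider the following method for $Mx=b$.

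**Algorithm 3.1 (CG with a random start)**

Input: Matrices $M$ and $G$, right hand side $b$, parameter $\eta>0$.

Initialize: Draw independent standard Gaussian vectors $g,h\in\mathbb R^N$. Set $x_0=g$, $r_0=b-Mx_0$, $\rho_0=[r_0,r_0]$, $p_0=r_0+\eta\rho_0h$, $w_0=Mp_0$.

For $k=0,1,\dots$:

$$
\begin{aligned}
\alpha_k&=\rho_k/[w_k,p_k],\\
x_{k+1}&=x_k+\alpha_kp_k,\qquad r_{k+1}=r_k-\alpha_kw_k,\\
\rho_{k+1}&=[r_{k+1},r_{k+1}],\qquad \beta_{k+1}=\rho_{k+1}/\rho_k,\\
p_{k+1}&=r_{k+1}+\beta_{k+1}p_k,\\
w_{k+1}&=Mp_{k+1}\quad\text{or}\quad w_{k+1}=Mr_{k+1}+\beta_{k+1}w_k.
\end{aligned}
$$

For $G=\mathcal J(M-\gamma I)$ we also allow $[w_k,p_k]$ to be evaluated as $w_k^T\mathcal Jw_k-\gamma\,w_k^T\mathcal Jp_k$. With the second formula for $w_{k+1}$, the loop is then that of [17, Algorithm 4.2]. The choice $G=\mathcal J$ needs no parameter $\gamma$. In both cases one product with $M$ per step suffices.

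We use a normwise model of rounding with level $\varepsilon\ge0$:

$$
\begin{aligned}
\|\mathrm{fl}(Mv)-Mv\|&\le\varepsilon\|v\|,\\
|\mathrm{fl}([u,v])-[u,v]|&\le\varepsilon\|u\|\|v\|,\\
\|\mathrm{fl}(u+\alpha v)-(u+\alpha v)\|&\le\varepsilon(\|u\|+\|\alpha v\|).
\end{aligned}
$$

The second bound also applies to $v^T\mathcal Ju$. Scalar operations and the stored copies of $b$, $g$, $h$ have relative errors at most $\varepsilon$. The errors are otherwise arbitrary, and may depend on the random data. Floating point arithmetic without underflow or overflow fits this model, with $\varepsilon$ equal to the unit roundoff times a polynomial in $N$, $\|M\|$ and $\|G\|$. Computed quantities carry a tilde.

**Theorem 3.1** *There is an absolute constant $c\geq2$ with the following property. Let $M$ have simple eigenvalues $\lambda_i$, and let $\Theta\ge2$ be an upper bound for*

$$
N,\quad\|b\|,\quad\|G^{\pm1}\|,\quad\|M^{\pm1}\|,\quad\kappa(\lambda_i),\quad|\lambda_i-\lambda_l|^{-1}\ \ (i\ne l).
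$$

*Suppose that*

$$
\Theta^c\varepsilon\le\eta\le\Theta^{-2c}. \tag{3.1}
$$

*Then with probability at least $1-1/\Theta$, and for all admissible rounding errors, Algorithm 3.1 computes $\tilde x_k$ without breakdown for all $k\le\Theta$, and*

$$
\|b-M\tilde x_k\|\le\Theta^c\Big(\min_{\phi\in\mathcal P_k}\ \max_{z\in\Lambda(M;\Theta^c\eta)}|\phi(z)|+\varepsilon\Big).
$$

The proof occupies Sections 4, 5 and 6.1. For saddle point matrices the spectral hypotheses can be removed, which gives our main result.

**Theorem 3.2** *There is an absolute constant $c\geq2$ with the following property. Let $\mathcal A$ in (1.1) be nonsingular, with $\|\mathcal A\|=\|b\|=1$. Let $\gamma\in\mathbb R$, $0<\sigma\le1$ and*

$$
\Theta\ge\max\{2,\,N,\,\|\mathcal A^{-1}\|,\,|\gamma|,\,1/\sigma\},
$$

*and assume (3.1). Apply Algorithm 3.1 to $M=\mathcal A_D$ and the right hand side $D^{1/2}b$, with either $G=\mathcal J$ or $G=\mathcal J(\mathcal A_D-\gamma I)$. Then with probability at least $1-1/\Theta$ over $D,g,h$, and for all admissible rounding errors, $\tilde x_k$ is computed without breakdown for all $k\le\Theta$, and*

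$$
\|b-\mathcal AD^{1/2}\tilde x_k\|\le\Theta^c\Big(\min_{\phi\in\mathcal P_k}\ \max_{z\in\Lambda(\mathcal A_D;\Theta^c\eta)}|\phi(z)|+\varepsilon\Big). \tag{3.2}
$$

*Proof* Use (2.1) with the disc $|z|\le2$ and with a small disc around $\gamma$, together with the gap estimate of Theorem 2.2. By Markov's inequality, with probability at least $1-1/(2\Theta)$ the numbers $\kappa(\lambda_i)$, $|\lambda_i-\gamma|^{-1}$ and $|\lambda_i-\lambda_l|^{-1}$ are bounded by a fixed power of $\Theta$. The same is then true of

$$
\|(\mathcal A_D-\gamma I)^{-1}\|\le\sum_i\frac{\kappa(\lambda_i)}{|\lambda_i-\gamma|}.
$$

Apply Theorem 3.1 with a fixed power of $\Theta$ in place of $\Theta$, and note that $\|D^{-1/2}\|\le1$. □

*Remark 3.3* Condition (3.1) can be met with $O(\log\Theta)$ digits. For $\eta=\Theta^c\varepsilon$, the radius of the discs in (3.2) is proportional to $\varepsilon$. If $\Theta^c\eta\le\sigma$, the discs lie in the $2\sigma$-pseudospectrum of the unscaled matrix $\mathcal A$, because $\|D\mathcal A-\mathcal A\|\le\sigma$. With radius zero, the min-max quantity is the one in the CG bound [17, (5.4)] and in the standard bound for full GMRES.

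## 4 Analysis of the recurrences

In this section the arithmetic is exact. Put $q_0=\eta h$ and $q_{k+1}=p_k/\rho_k$. Algorithm 3.1 becomes

$$
q_{k+1}=q_k+\frac{r_k}{\rho_k},\qquad r_{k+1}=r_k-\frac{Mq_{k+1}}{\tau_k},\qquad \tau_k=[Mq_{k+1},q_{k+1}]. \tag{4.1}
$$

We count half steps, and write $s_{2k}=(r_k,q_k)$ and $s_{2k+1}=(r_k,q_{k+1})$. We allow an arbitrary initial state $s_0\in\mathbb R^{2N}$, so the usual orthogonality relations need not hold.

Each half step is a rational map with a rational inverse. Hence $s_j$, $\rho_k$ and $\tau_k$ are rational functions of $s_0$, and no $\rho_k$ or $\tau_k$ vanishes identically. The identities below hold wherever the denominators in (4.1) are nonzero.

### 4.1 Two conserved quantities

Define the nondegenerate skew-symmetric form

$$
\Omega\big((r,q),(r',q')\big)=[r,q']-[q,r'].
$$

Let $R=R(z)=(M-zI)^{-1}$. With a state $s_j=(r,q)$ we associate three rational functions of $z$,

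$$
U_j=[Rr,r],\qquad V_j=[MRq,q],\qquad W_j=2[MRr,q]+(-1)^j,
$$

and we set

$$
L_j=\begin{bmatrix}zU_j&W_j/2\\W_j/2&V_j\end{bmatrix},\qquad
\Phi_{2k}=\begin{bmatrix}1&0\\1/\rho_k&1\end{bmatrix},\qquad
\Phi_{2k+1}=\begin{bmatrix}1&-z/\tau_k\\0&1\end{bmatrix}.
$$

**Lemma 4.1**

*(1) The derivative of the map $s_0\mapsto s_j$ preserves $\Omega$.*

*(2) $L_{j+1}=\Phi_jL_j\Phi_j^T$. In particular, $W_j(0)$ and*

$$
\Delta(z)=W_j^2-4zU_jV_j
$$

*do not depend on $j$, and*

$$
W_{2k+1}-W_{2k}=\frac{2zU_{2k}}{\rho_k},\qquad W_{2k+1}-W_{2k+2}=\frac{2zV_{2k+1}}{\tau_k}. \tag{4.2}
$$

*Proof* The derivatives of $r\mapsto r/[r,r]$ and $q\mapsto Mq/[Mq,q]$ are $G$-symmetric. A shear by a $G$-symmetric matrix preserves $\Omega$, which gives (1).

For (2) we use $MR=I+zR$. It shows that $[MRr,r]=[r,r]+zU$ and $[M^2Rq,q]=[Mq,q]+zV$. Inserting (4.1), we find that the first and second half step act by

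$$
\begin{aligned}
(U,V,W)&\mapsto\big(U,\ V+W/\rho+zU/\rho^2,\ W+2zU/\rho\big),\\
(U,V,W)&\mapsto\big(U-W/\tau+zV/\tau^2,\ V,\ W-2zV/\tau\big).
\end{aligned}
$$

These are the stated congruences. Finally, $\Delta=-4\det L_j$ and $\det\Phi_j=1$. □

Taken together, the two conservation laws tell us how certain changes of $s_0$ affect all later states. Let $e_k=[M^{-1}r_k,r_k]=U_{2k}(0)$.

**Lemma 4.2** *Fix $z\notin\Lambda(M)$. For $s_j=(r,q)$ put*

$$
X_j=\big(MR(W_jr-2zU_jq),\ R(2zV_jr-W_jMq)\big)\in\mathbb C^{2N}.
$$

*Let a dot denote the derivative with respect to $s_0$ in the direction $X_0$. Then*

$$
\dot\rho_k=(W_{2k}+W_{2k+1})\rho_k,\qquad
\dot\tau_k=-(W_{2k+1}+W_{2k+2})\tau_k,\qquad
\dot e_k=2W_0(0)\,U_{2k}. \tag{4.3}
$$

*Proof* Differentiation shows that $\Omega(X_j,\cdot)$ is the differential of $W_j^2/4-zU_jV_j$ as a function of $s_j$. Both this function and $\Omega$ are preserved, and $\Omega$ is nondegenerate. Hence $\dot s_j=X_j$.

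Write $X_j=(\dot r,\dot q)$. Using $MR=I+zR$ again, we obtain

$$
\begin{aligned}
[r,\dot r]&=W_j[r,r]+(-1)^jzU_j,\\
[Mq,\dot q]&=-W_j[Mq,q]-(-1)^jzV_j,\\
[M^{-1}r,\dot r]&=U_j\big(W_j-2z[Rr,q]\big)=U_jW_j(0).
\end{aligned}
$$

Take $j=2k$ in the first and third line and $j=2k+1$ in the second, and use (4.2). □

### 4.2 Residual polynomials and degrees

For $l\le k$, write the first row of $\Phi_{2k-1}\cdots\Phi_{2l}$ as $(P,\,zQ)$. Induction shows that $P$ and $Q$ are polynomials with

$$
P(0)=1,\qquad\deg P=k-l,\qquad\deg Q<k-l.
$$

They are coprime, since the product has determinant one. By (4.1),

$$
r_k=P(M)r_l+MQ(M)q_l. \tag{4.4}
$$

We have $W_{2l}(\infty)=\Delta(\infty)=1$. Let $\sqrt\Delta$ be the branch with value $1$ at infinity, and define

$$
E^\pm=U_{2l}P+\tfrac12\big(W_{2l}\pm\sqrt\Delta\big)Q.
$$

**Lemma 4.3** *We have*

$$
U_{2k}=U_{2l}P^2+W_{2l}PQ+zV_{2l}Q^2,\qquad E^+E^-=U_{2l}U_{2k}, \tag{4.5}
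$$

*and $E^+(z)=O(z^{-(k-l)-1})$ as $z\to\infty$.*

*Proof* The first identity is the $(1,1)$ entry of the iterated congruence in Lemma 4.1, divided by $z$. The second follows by completing the square.

At infinity, $U_{2l}\sim-\rho_l/z$ and $W_{2l}-\sqrt\Delta=O(1/z)$. Thus $E^-$ is asymptotic to a nonzero multiple of $z^{k-l-1}$. Since $E^+E^-=O(z^{-2})$, the last assertion follows. □

A direct estimate from (4.1) would allow the degrees of the iterates to grow exponentially. The decay of $E^+$ rules this out.

**Lemma 4.4** *The entries of $r_k$ and $q_k$, and the scalars $\rho_k$, $\tau_k$ and $e_k$, are quotients of real polynomials in $s_0$ of degree $O((k+1)^3)$, with an absolute implied constant.*

*Proof* Take $l=0$ and $k\ge1$. The functions $U_0$, $W_0-1$ and $\Delta-1$ are power series in $1/z$ without constant term. Their coefficients are polynomials of degree at most four in $s_0$. Therefore

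$$
m(z)=\frac{2U_0}{W_0+\sqrt\Delta}=\sum_{i\ge1}m_iz^{-i},
$$

where $m_i$ is a polynomial in $s_0$ of degree at most $4i$.

Lemma 4.3 gives $mP+Q=O(z^{-k-1})$. Comparing the coefficients of $z^{-1},\dots,z^{-k}$ yields a linear system for the $k$ unknown coefficients of $P$, with matrix $(m_{i+j})_{i,j=1}^k$.

This matrix is nonsingular. Indeed, a null vector gives polynomials $\hat P,\hat Q$ with $\hat P(0)=0$, $\deg\hat P\le k$ and $m\hat P+\hat Q=O(z^{-k-1})$. The polynomial $P\hat Q-\hat PQ$ is then $O(1/z)$, so it vanishes. By coprimality $\hat P$ is a constant multiple of $P$, and hence $\hat P=0$.

By Cramer's rule the coefficients of $P$ are quotients of polynomials of degree $O(k^2)$, with a common denominator. The same holds for $Q$, which is the negative of the polynomial part of $mP$, and for $r_k$ by (4.4). The remaining assertions follow from the definitions and from $q_k=q_0+\sum_{i<k}r_i/\rho_i$. □

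## 5 Convergence in exact arithmetic

We now assume the hypotheses of Theorem 3.1. We write $X\lesssim Y$ if $X\le\Theta^{c'}Y$ with an absolute constant $c'$, and $X\asymp Y$ if also $Y\lesssim X$. These exponents never depend on the step number or on $c$. The constant $c$ is chosen last. Hence any of the finitely many expressions below that is $\lesssim\eta\log(1/\eta)$ or $\lesssim\varepsilon/\eta$ may be assumed smaller than any fixed negative power of $\Theta$.

Normalize the eigenvectors $v_i$ of $M$ by $[v_i,v_l]=\delta_{il}$. Since $\kappa(\lambda_i)=\|v_i\|\|Gv_i\|$, we have $\|v_i\|\le\Theta$. Moreover, $r=\sum_i[r,v_i]v_i$, and for $s_j=(r,q)$,

$$
U_j=\sum_i\frac{[r,v_i]^2}{\lambda_i-z},\quad
V_j=\sum_i\frac{\lambda_i[q,v_i]^2}{\lambda_i-z},\quad
W_j=(-1)^j+2\sum_i\frac{\lambda_i[r,v_i][q,v_i]}{\lambda_i-z}. \tag{5.1}
$$

Let $\mathbb D_i$ be the closed disc of radius $1/(4\Theta)$ around $\lambda_i$, and let $\Gamma$ be the union of the boundary circles. The discs are disjoint, and $|z|\asymp1$ on them. On $\Gamma$ and outside the discs, $\|R\|+\|zR\|\lesssim1$. Taking residues in (5.1) gives

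$$
\|r\|^2\lesssim\max_\Gamma|U_j|,\qquad\|q\|^2\lesssim\max_\Gamma|V_j|. \tag{5.2}
$$

### 5.1 The size of the denominators

The only probabilistic tool we need is a tube estimate in the spirit of [8]. We include a proof, because we need the distance to the complex zeros.

**Lemma 5.1** *Let $f\not\equiv0$ be a real polynomial of degree at most $d$ in $n$ variables, and let $\xi\in\mathbb R^n$ be standard Gaussian. The probability that $f$ has a complex zero within distance $\varrho$ of $\xi$ is at most $180\,nd^2\varrho$.*

*Proof* We use the inequality of Brudnyi and Ganzburg [7]. It states that if a measurable subset of a convex body in $\mathbb R^n$ has relative volume $\omega$, then the sup norm of a real polynomial of degree $j$ on the body is at most $(4n/\omega)^j$ times its sup norm on the subset.

Suppose that $f(\xi)\ne0$ and that $f(\xi+x+\mathrm iy)=0$, with real $x,y$ and $\|x+\mathrm iy\|\le\varrho$. Expand

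$$
f(\xi+v)/f(\xi)=1+\sum_{j=1}^df_j(v)
$$

into homogeneous parts. Then $|f_j(x+\mathrm iy)|\ge2^{-j}$ for some $j$. Let $\mu$ be the maximum of $|f_j|$ on the real unit ball. The polynomial $t\mapsto f_j(x+ty)$ is bounded by $(2\varrho)^j\mu$ on $[-1,1]$. By Bernstein's inequality its modulus at $t=\mathrm i$ is at most $(1+\sqrt2)^j$ times this bound. Thus $\mu\ge(10\varrho)^{-j}$.

It follows that $|f_j(v)|\ge(90n\varrho)^{-j}$ on at least half of the real unit ball. For such $v$, the polynomial $t\mapsto f(\xi+tv)/f(\xi)$ has a zero of modulus at most $90nd\varrho$. Indeed, if $t_*$ is the least modulus of its zeros, then its $j$th coefficient is at most $(d/t_*)^j$ in modulus.

Now fix $v\neq0$ in the unit ball, and condition on the component of $\xi$ orthogonal to $v$. The last event requires a standard normal variable to lie within $90nd\varrho$ of one of at most $d$ complex numbers. This has probability at most $90nd^2\varrho$. Fubini's theorem completes the proof. □

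We regard all iterates as functions of $\xi=(g,h)$, through $s_0=(b-Mg,\eta h)$. Let $\mathcal F$ be the set of functions listed in Lemma 4.4, for $k\le\Theta+2$. Their number and their degrees are $\lesssim1$.

By Lemma 5.1 and Markov's inequality, the following event has probability at least $1-1/\Theta$: we have $\|\xi\|\lesssim1$, and all numerators and denominators of the nonzero functions in $\mathcal F$ are free of zeros in a complex ball of radius $\gtrsim1$ around $\xi$. **From now on we fix $\xi$ in this event.**

If a polynomial of degree $d$ has no zero within distance $\varrho$ of a point, then its logarithmic derivative there is at most $d/\varrho$ in every unit direction. Hence there is a real ball $\mathcal B$ around $\xi$, of radius $\gtrsim1$, such that

$$
\tfrac12|f(\xi)|\le|f(\xi')|\le2|f(\xi)|,\qquad\|\nabla f(\xi')\|\lesssim|f(\xi)|\qquad(f\in\mathcal F,\ \xi'\in\mathcal B). \tag{5.3}
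$$

In particular, the exact iteration does not break down in these steps for any $\xi'\in\mathcal B$. Quantities without an argument are evaluated at $\xi$, and we write $\theta_k=\|r_k\|$.

Applying (5.3) to the entries of $r_0$ shows that $\theta_0\asymp1$. Since $\|q_0\|\lesssim\eta$,

$$
|W_0-1|\lesssim\eta\quad\text{and}\quad|\Delta-1|\lesssim\eta\qquad\text{on $\Gamma$ and outside the discs.} \tag{5.4}
$$

This includes the point $z=0$.

**Lemma 5.2** *Let $j\le2\Theta+2$, $s_j=(r,q)$, $\xi'\in\mathcal B$ and $v\in\mathbb R^{2N}$. Put $(\delta r,\delta q)=s_j'(\xi')v$. Then*

$$
\eta\|v\|\lesssim\|\delta r\|\,\|q\|+\|\delta q\|\,\|r\|. \tag{5.5}
$$

*In particular, $s_j'(\xi')$ is invertible and $\|r\|\|q\|\gtrsim\eta$.*

*Proof* By Lemma 4.1, for $v=(v_1,v_2)$ and $u=(u_1,u_2)$,

$$
\Omega\big(s_j'(\xi')v,\ s_j'(\xi')u\big)=\eta\big([v_2,Mu_1]-[Mv_1,u_2]\big).
$$

For a suitable unit vector $u$, the right hand side is at least $\eta\Theta^{-2}\|v\|$. By (5.3) the two components of $s_j'(\xi')u$ have norms $\lesssim\|r\|$ and $\lesssim\|q\|$. This gives (5.5). The last assertion follows by bounding $\delta r$ and $\delta q$ in the same way. □

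The next lemma takes the place of positive definiteness. Along the iteration, the indefinite forms are comparable to squared norms.

**Lemma 5.3** *For all $k\le\Theta$,*

$$
|\rho_k|\asymp|e_k|\asymp\theta_k^2,\qquad
\|q_{k+1}\|\asymp\theta_k^{-1},\qquad
|\tau_k|\asymp\theta_k^{-2},\qquad
\eta\,\theta_k\lesssim\theta_{k+1}\lesssim\theta_k.
$$

*Proof* Let $z\in\Gamma$. The two components of $X_0$ in Lemma 4.2 have norms $\lesssim1$ and $\lesssim\eta$. Thus $X_0$ corresponds to a complex direction of norm $\lesssim1$ in the variable $\xi$. By (5.3), $|\dot f|\lesssim|f|$ for all $f\in\mathcal F$.

The first two identities in (4.3) now give $|W_j+W_{j+1}|\lesssim1$. Alternating summation and (5.4) yield $|W_j|\lesssim1$ on $\Gamma$, for all $j\le2\Theta+4$. Then (4.2) and the third identity in (4.3) show that on $\Gamma$,

$$
|U_{2k}|\lesssim|\rho_k|,\qquad|V_{2k+1}|\lesssim|\tau_k|,\qquad|U_{2k}|\lesssim|e_k|.
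$$

With (5.2) and the trivial reverse bounds we obtain, for $k\le\Theta+1$,

$$
|\rho_k|\asymp|e_k|\asymp\theta_k^2,\qquad|\tau_k|\asymp\|q_{k+1}\|^2.
$$

Next, $z^2U_jV_j=z(W_j^2-\Delta)/4$ has modulus $\lesssim1$ on $\Gamma$. This function is analytic outside the discs, with value $[r,r][Mq,q]$ at infinity. The maximum principle for $j=2k+1$ and $j=2k+2$ therefore gives

$$
\theta_k\|q_{k+1}\|\lesssim1,\qquad\theta_{k+1}\|q_{k+1}\|\lesssim1.
$$

The first product is also $\gtrsim1$, because $2[r_k,q_{k+1}]=W_0(0)+1$. The second is $\gtrsim\eta$ by Lemma 5.2. The remaining assertions follow. □

### 5.2 Error bounds

We first locate the branch points of $\sqrt\Delta$. By (5.1) the double poles in $W_0^2-4zU_0V_0$ cancel. The residue of $\Delta$ at $\lambda_i$ is a polynomial in $s_0$ with nonzero quadratic part $-4\lambda_i[r_0,v_i][q_0,v_i]$. After discarding a null set of $\xi$, we may assume that all these residues are nonzero.

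By (5.4) and the maximum principle, $|(z-\lambda_i)(\Delta-1)|\lesssim\eta$ on $\mathbb D_i$. By Rouché's theorem, $(z-\lambda_i)\Delta$ has exactly one zero $\mu_i$ in $\mathbb D_i$, and

$$
0<|\mu_i-\lambda_i|\lesssim\eta.
$$

There are no zeros outside the discs, so $\Delta=\prod_i(z-\mu_i)/(z-\lambda_i)$. Hence $\sqrt\Delta$ is analytic off the union of segments

$$
\Sigma=\bigcup_i[\lambda_i,\mu_i].
$$

Lemma 4.3 bounds only the product $E^+E^-$. The following lemma will bound each factor on $\Sigma$.

**Lemma 5.4** *Let $t>1$ and $H\ge0$. Suppose that $F$ is analytic on the closed annulus $1/t\le|\zeta|\le t$, with $|F|\le e^H$ and $|F(\zeta)F(1/\zeta)|\le1$. Then $|F|\le e^{4H/(t-1)}$ on the unit circle.*

*Proof* The function $u=\max\{\log|F|,-H\}$ is continuous and subharmonic. It satisfies $|u|\le H$ and $u(\zeta)+u(1/\zeta)\le0$. It is bounded above by the harmonic function with the same boundary values. Let $a_n(\varrho)$ be the Fourier coefficients of this harmonic function on $|\zeta|=\varrho$. For all $n\in\mathbb Z$,

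$$
a_n(1)=\frac{a_n(t)+a_n(1/t)}{t^n+t^{-n}}.
$$

Thus $a_0(1)\le0$ and $|a_n(1)|\le2Ht^{-|n|}$. Summation over $n$ gives the result. □

**Theorem 5.5** *For $0\le l\le k\le\Theta$ and every $\phi\in\mathcal P_{k-l}$,*

$$
\theta_k\lesssim\theta_l\max_\Sigma|\phi|.
$$

*Proof* We first bound $E^+$ near one segment. Fix $i$, and substitute

$$
z=\frac{\lambda_i+\mu_i}2+\frac{\mu_i-\lambda_i}4\Big(\zeta+\frac1\zeta\Big),\qquad
t=\frac1{4\Theta|\mu_i-\lambda_i|}\gtrsim\frac1\eta.
$$

This maps the annulus $1/t\le|\zeta|\le t$ into $\mathbb D_i$, and the unit circle onto $[\lambda_i,\mu_i]$. For $|\zeta|>1$,

$$
(z-\lambda_i)\sqrt\Delta=\frac{\mu_i-\lambda_i}4\Big(\zeta-\frac1\zeta\Big)\prod_{n\ne i}\sqrt{\frac{z-\mu_n}{z-\lambda_n}},
$$

and the last product is analytic on $\mathbb D_i$. Therefore $F(\zeta)=(z-\lambda_i)E^+(z)$ extends analytically to the whole annulus, and replacing $\zeta$ by $1/\zeta$ exchanges $E^+$ with $E^-$. By (4.5) and (5.1),

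$$
|F(\zeta)F(1/\zeta)|=|(z-\lambda_i)^2U_{2l}U_{2k}|\lesssim\theta_l^2\theta_k^2.
$$

A crude bound for $F$ itself is sufficient. By Lemma 5.3 and $\theta_0\asymp1$, we have $|\log\theta_n|\lesssim\log(1/\eta)$ for $n\le\Theta$. The same bound holds for $\log\|\Phi_j\|$ on $\mathbb D_i$, for $j<2k$. Since $P$ and $Q$ come from a product of at most $2\Theta$ such matrices,

$$
|F|\le\theta_l\theta_k\,e^H\qquad\text{with }H\lesssim\log(1/\eta).
$$

Thus $H/t\lesssim\eta\log(1/\eta)$, so that $4H\le t-1$. Lemma 5.4, applied to $F$ after normalization, shows that

$$
|(z-\lambda_i)E^+(z)|\lesssim\theta_l\theta_k\qquad\text{on both sides of }[\lambda_i,\mu_i]. \tag{5.6}
$$

Now consider $\psi=\phi E^+$. It is analytic off $\Sigma$, and it vanishes at infinity by Lemma 4.3. Cauchy's formula splits it as $\psi=\sum_i\psi_i$, where $\psi_i$ is analytic off $[\lambda_i,\mu_i]$ and vanishes at infinity. The number

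$$
\omega=\max_i\ \sup_z|(z-\lambda_i)\psi_i(z)|
$$

is finite. On $[\lambda_i,\mu_i]$ we have $\sum_{n\ne i}|z-\lambda_i|/|z-\lambda_n|\lesssim\eta$, so that

$$
\Big|(z-\lambda_i)\sum_{n\ne i}\psi_n(z)\Big|\le\omega/2
$$

there. The maximum principle for $(z-\lambda_i)\psi_i$ and (5.6) give $\omega\lesssim\theta_l\theta_k\max_\Sigma|\phi|$. Therefore

$$
|E^+(0)|=|\psi(0)|\le\omega\sum_i|\lambda_i|^{-1}\lesssim\theta_l\theta_k\max_\Sigma|\phi|.
$$

It remains to identify $E^+(0)$. We have $\Delta(0)=W_{2l}(0)^2$. Both $W_{2l}(0)=W_0(0)$ and $\sqrt\Delta(0)$ are close to $1$, by (5.4) and because the exterior of the discs is connected. Hence they are equal, and (4.5) gives

$$
E^+(0)=U_{2l}(0)+W_{2l}(0)Q(0)=U_{2k}(0)=e_k.
$$

Since $|e_k|\asymp\theta_k^2$, the proof is complete. □

*Remark 5.6* The segments can be seen already for $N=1$. With $G=1$, $M=\lambda$ and $a=r_0q_0>0$, one finds $\Sigma=[\lambda,(1+2a)^2\lambda]$ and $r_{k+1}=r_k\,a/(1+a)$. The factor $a/(1+a)$ is exactly the Chebyshev convergence factor of this interval.

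## 6 Practical issues

### 6.1 Rounding errors

We show that each computed state is the exact state for slightly different initial data. The basic step is a consequence of Lemma 5.2.

Let $s_j=(r,q)$, and let $\xi'$ lie in the ball concentric with $\mathcal B$ of half the radius. Suppose that

$$
\|\delta r\|\,\|q\|+\|\delta q\|\,\|r\|\lesssim\varepsilon. \tag{6.1}
$$

Consider the differential equation $dy/dt=s_j'(y)^{-1}(\delta r,\delta q)$ with $y(0)=\xi'$. By (5.5) its speed is $\lesssim\varepsilon/\eta$ in $\mathcal B$. The solution therefore stays in $\mathcal B$ up to $t=1$, and $\xi''=y(1)$ satisfies

$$
s_j(\xi'')=s_j(\xi')+(\delta r,\delta q),\qquad\|\xi''-\xi'\|\lesssim\varepsilon/\eta. \tag{6.2}
$$

*Proof of Theorem 3.1* In this proof $\mathcal O(X)$ denotes a quantity of norm $\lesssim X$. Define $\tilde q_0=q_0$ and $\tilde q_{k+1}=\tilde p_k/\tilde\rho_k$, and form the states $\tilde s_j$ accordingly. We prove by induction that, for $j\le2\Theta$,

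$$
\tilde s_j=s_j(\xi_j),\qquad\|\xi_j-\xi_{j-1}\|\lesssim\varepsilon/\eta,\qquad\xi_{-1}=\xi. \tag{6.3}
$$

The total displacement is then $\lesssim\varepsilon/\eta$, so all $\xi_j$ lie in the ball of half the radius. By (5.3), the estimates of Lemma 5.3 hold at these points up to a factor two. In particular, the hidden exponents do not grow during the induction.

The case $j=0$ follows from $\tilde r_0=r_0+\mathcal O(\varepsilon)$. Assume (6.3) for $j\le2k$. Since $|\rho_k|\asymp\theta_k^2$ and $\|q_k\|\lesssim1/\theta_k$,

$$
\tilde\rho_k=[\tilde r_k,\tilde r_k](1+\mathcal O(\varepsilon))\ne0,\qquad
\tilde p_k=\tilde r_k+\tilde\rho_k\tilde q_k+\mathcal O(\varepsilon\theta_k).
$$

Therefore

$$
\tilde q_{k+1}=\tilde q_k+\frac{\tilde r_k}{[\tilde r_k,\tilde r_k]}+\mathcal O(\varepsilon/\theta_k).
$$

The error satisfies (6.1), so (6.2) yields $\xi_{2k+1}$.

Next write $\tilde w_k=\tilde\rho_k(M\tilde q_{k+1}+\delta_k)$. If $w_k$ is computed as $Mp_k$, then $\delta_k=\mathcal O(\varepsilon/\theta_k)$. If it is computed by the recurrence, then

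$$
\|\delta_k\|\le(1+\mathcal O(\varepsilon))\|\delta_{k-1}\|+\mathcal O(\varepsilon/\theta_k).
$$

Theorem 5.5 with $\phi=1$ gives $1/\theta_l\lesssim1/\theta_k$ for all $l\le k$. Summation thus shows that $\delta_k=\mathcal O(\varepsilon/\theta_k)$ in this case too.

Put $\hat\tau=[M\tilde q_{k+1},\tilde q_{k+1}]$, so that $|\hat\tau|\asymp\theta_k^{-2}$. With either evaluation formula, the computed denominator of $\alpha_k$ is

$$
\tilde\rho_k^2\big(\hat\tau+\mathcal O(\varepsilon\theta_k^{-2})\big)=\tilde\rho_k^2\,\hat\tau\,(1+\mathcal O(\varepsilon))\ne0.
$$

Hence $\tilde\alpha_k\tilde\rho_k=(1+\mathcal O(\varepsilon))/\hat\tau$, and

$$
\tilde r_{k+1}=\tilde r_k-M\tilde q_{k+1}/\hat\tau+\mathcal O(\varepsilon\theta_k).
$$

This error satisfies (6.1), because $\|q_{k+1}\|\asymp1/\theta_k$. We obtain $\xi_{2k+2}$, which completes the induction. By (5.3) it follows that $\|\tilde r_k\|\le2\theta_k$.

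It remains to compare $\tilde r_k$ with the true residual. The estimates above give

$$
\|\tilde\alpha_k\tilde p_k\|\lesssim\theta_k\lesssim1,\qquad\|\tilde\alpha_k(\tilde w_k-M\tilde p_k)\|\lesssim\varepsilon.
$$

Thus $\|\tilde x_k\|\lesssim1$ for all $k\leq\Theta$. The vector $b-M\tilde x_k-\tilde r_k$ is initially $\mathcal O(\varepsilon)$, and it changes by $\mathcal O(\varepsilon)$ per step. Consequently,

$$
\|b-M\tilde x_k\|\lesssim\theta_k+\varepsilon.
$$

Apply Theorem 5.5 with $l=0$, and choose $c$ so large that also $\Sigma\subset\Lambda(M;\Theta^c\eta)$. □

### 6.2 An explicit convergence rate

Under the sign conditions of [17], the bound (3.2) can be expressed through norms of the original data.

**Corollary 6.1** *In Theorem 3.2, assume in addition that $A>0$ and $C\ge0$. Put*

$$
\kappa=\max\{\|\mathcal A^{-1}\|,\|A^{-1}\|\},\qquad\omega=1+\frac{\|B\|}{\lambda_{\min}(A)}.
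$$

*Then on the same event, for all $k\le\Theta$ and with an absolute constant $c_1$,*

$$
\|b-\mathcal AD^{1/2}\tilde x_k\|\le\Theta^{c_1}\left(\exp\Big(-\frac{k}{c_1\sqrt{\kappa\,\omega}}\Big)+\varepsilon\right).
$$

*Proof* Let $a=\lambda_{\min}(A)/2$, $\nu=a+2\|B\|$ and $s=1/(2\kappa)$, so that $s\le a\le\nu\le5/2$. Let $v=(v_1,v_2)$ be a unit eigenvector of $\mathcal A_D$ with eigenvalue $\lambda$. Then

$$
\operatorname{Re}\lambda\ge\lambda_{\min}(A)\|v_1\|^2,\qquad|\operatorname{Im}\lambda|\le2\|B\|.
$$

The number $\lambda(\|v_1\|^2-\|v_2\|^2)=v^*\mathcal J\mathcal A_Dv$ is real, so $\|v_1\|^2=1/2$ if $\lambda$ is not real; cf. [5]. Hence

$$
\Lambda(\mathcal A_D)\subset\mathcal E=[s,2]\cup\mathcal R,\qquad\mathcal R=[a,2]+\mathrm i[-\nu,\nu].
$$

We use a consequence of Markov's inequality for derivatives. A polynomial of degree $d$ that is bounded by $1$ on a segment of length $\ell$ is bounded by $e^{2d^2\delta/\ell}$ within distance $\delta$ of that segment.

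Put $\zeta=z/(50\nu)$, $L=1+1/(25\nu)$, $y=(1+\zeta)/L$ and $d=\lceil\sqrt{6L}\rceil$, so that $6L\le d^2\le12L$. With the Chebyshev polynomial $T_d$, define

$$
\chi=\frac{1-T_d(1-2y)}{2d^2y},\qquad\psi=\frac{1-\zeta^2\chi}{1+\zeta}.
$$

Since $\chi=1$ at $\zeta=-1$, the function $\psi$ is a real polynomial in $\mathcal P_d$.

For $z\in\mathcal E$, the point $1-2y$ is within $1/(2d^2)$ of $[-1,1]$. Thus $|T_d(1-2y)|\le2$ and $|\chi|\le1/(4|1+\zeta|)$. Let $t=1-|1+\zeta|^{-2}$, and note that $t\ge|\zeta|^2/|1+\zeta|^2$. Then

$$
|\psi|\le\sqrt{1-t}+\frac t4\le1-\frac t4\le\exp\Big(-\frac{\min\{\operatorname{Re}z,a\}}{204\,\nu}\Big).
$$

Let $\Psi=\psi^n$ with $n=\lceil408\nu/a\rceil$, and let $\vartheta=e^{-s/a}$. On $\mathcal R$ we have $|\Psi|\le e^{-2}\le\vartheta$. On $[s,2]$ the polynomial $\Psi$ is real with $|\Psi|\le\vartheta$. Since $|T_j|\le3^j$ on the unit disc, the polynomial

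$$
\phi=\Psi^j\,\frac{T_j(\Psi/\vartheta)}{T_j(1/\vartheta)}\in\mathcal P_{2jnd}
$$

satisfies $\max_{\mathcal E}|\phi|\le1/T_j(1/\vartheta)\le2e^{-j\sqrt{s/a}}$.

Take $j=\lfloor k/(2nd)\rfloor$. As $nd=O(\sqrt\nu/a)$, the decay rate per step is at least a constant times $\sqrt{sa/\nu}$, and hence a constant times $1/\sqrt{\kappa\omega}$.

Finally, every point of $\mathcal E$ lies on a segment of length one in $\mathcal E$, and $k^2\Theta^c\eta\le1$. Passing to the discs in (3.2) therefore costs at most a factor $e^2$. □

If (1.2) holds, then $\kappa$ is the condition number of $\mathcal A$ and $\omega<3/2$, so we recover the square root rate of CG. The corollary shows that this rate persists whenever $\|B\|=O(\lambda_{\min}(A))$, even if the spectra of $A$ and $C$ overlap and $\mathcal M(\gamma)$ is indefinite for every $\gamma$.

## 7 Concluding remarks

We have shown that a definite inner product is not needed for convergence of the CG recurrences on a matrix of the form (1.1), provided that the scaling and the start are randomized. The two conservation laws of Lemma 4.1 keep the denominators away from zero, and they also allow all rounding errors to be moved into the initial data.

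Theorem 3.2 has no sign conditions on the blocks, so it applies beyond classical saddle point problems. A symmetric system with matrix $K$ and an indefinite preconditioner $L\mathcal JL^T$ leads to $\mathcal JL^{-1}KL^{-T}$, which has the form (1.1). Further, let $F=H+Z$ be any real nonsingular matrix, split into its symmetric and skew-symmetric parts. Then $Fx=f$ is equivalent to

$$
\begin{bmatrix}H&Z\\Z&H\end{bmatrix}\begin{bmatrix}x\\x\end{bmatrix}=\begin{bmatrix}f\\f\end{bmatrix}.
$$

This matrix has the form (1.1) and is orthogonally similar to $F\oplus F^T$.

The result has limits. We have not optimized the exponent $c$, and the value given by the proof is too large to predict the behavior of the method in double precision. The bound refers to the eigenvalues of $\mathcal A_D$, which for a highly nonnormal matrix can be far from those of $\mathcal A$. Some restriction on the initial residual is unavoidable, since an indefinite form has nonzero vectors with $[r_0,r_0]=0$. We do not know whether the random scaling or the perturbation of the first search direction can be omitted when the rounding errors are themselves random.
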